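\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\innerp}[1]{\langle #1 \rangle}
\newcommand{\prob}[1]{\mathbb{P}\left( #1 \right)}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}

\title{A Short Proof of Sub-Gaussian Norm Concentration\\ for Vectors and Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Power and Chen proved explicit concentration bounds for the norm of a sub-Gaussian vector and the operator norm of a sub-Gaussian matrix, using an estimate for ratios of Bessel functions. We obtain all of these bounds, with the same constants, from one Gaussian integral used twice. The first use is the classical argument for vectors, which we do not shorten. The second, combined with $ab-b^2/2\le a^2/2$, gives a stronger form of the matrix bound in a few lines. We also show that the key lemma of Liu, Power and Chen follows from one application of the Cauchy--Schwarz inequality.
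\end{abstract}

\section{Norm Concentration for Sub-Gaussian Vectors and Matrices}

The sub-Gaussian condition controls a random vector or matrix in one fixed direction at a time. Applications in probability and statistics usually require control of all directions at once, that is, a bound on the norm. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\mS^{n-1}$ is the unit sphere of $\R^n$, and $\E_{v\sim\mS^{n-1}}$ is the uniform average over it.

\begin{definition}
A random vector $X\in\R^n$ is called sub-Gaussian with variance proxy $\sigma^2>0$ when
\begin{equation}\label{eq:subG}
    \E\, e^{\innerp{z,X}}\le e^{\sigma^2\|z\|^2/2},\qquad \forall z\in\R^n.
\end{equation}
The same term is used for a random matrix $A\in\R^{m\times n}$ when
\begin{equation}\label{eq:subGmat}
    \E\, e^{\lambda u^\top Av}\le e^{\lambda^2\sigma^2/2},\qquad \forall \lambda\in\R,~u\in\mS^{m-1},~v\in\mS^{n-1}.
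\end{equation}
\end{definition}

No independence between entries is assumed. Our subject is the following result of Liu, Power and Chen. Its three parts are Theorems 2, 3 and 4 of \cite{LPC}, and part (a) contains their Theorem 1.

\begin{thm}\label{thm:main}
Let $X\in\R^n$ and $A\in\R^{m\times n}$ be sub-Gaussian with variance proxy $\sigma^2$, and let $\varepsilon,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:
\begin{align}
    \|X\|&\le \frac{\sigma}{\varepsilon}\sqrt{n\log\frac{1}{1-\varepsilon^2}+2\log\frac1\delta}, \tag{a}\\
    \|X\|&\le \sigma\left(\sqrt n+\sqrt{2\log(1/\delta)}\right), \tag{b}\\
    \|A\|&\le \frac{\sigma}{\varepsilon^2}\sqrt{(m+n)\log\frac{1}{1-\varepsilon^2}+2\log\frac1\delta}. \tag{c}
\end{align}
\end{thm}

The textbook $\varepsilon$-net argument \cite{Vershynin} gives bounds of this form with worse constants. The proof in \cite{LPC} averages the moment generating function (MGF) over the sphere, following \cite{AT}. To bound the average from below, it writes the logarithmic derivative as a ratio of Bessel functions, applies an inequality of Amos \cite{Amos}, integrates, and takes a tangent line. For vectors, a much shorter route was already available: Hsu, Kakade and Zhang \cite{HKZ} average over a Gaussian vector. The PAC-Bayesian variational principle also gives (b) \cite[Remark 6]{Zhivotovskiy}, as well as related bounds for matrices and tensors \cite{CG,AdenAli}.

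Sections \ref{sec:vec} and \ref{sec:mat} prove Theorem \ref{thm:main} using only completion of a square, Tonelli's theorem and Markov's inequality. This is simpler than any proof of the whole theorem known to us. The gain over the best earlier arguments is in part (c). For (a) and (b) taken alone, we do not claim a proof simpler than that of \cite{HKZ}. Section \ref{sec:sphere}, which is independent of the other two, gives a short proof of the spherical estimate on which \cite{LPC} rests. In all proofs we rescale so that $\sigma=1$.

\section{Short Proof based on a Gaussian Average}\label{sec:vec}

Condition \eqref{eq:subG} says that $e^{\innerp{z,X}-\|z\|^2/2}$ has mean at most one for each $z$. The same is then true of any average over $z$, and a Gaussian average can be computed exactly. The formula is standard in the method of mixtures \cite{RS,PKL}.

\begin{lemma}\label{lem:gauss}
Let $\varepsilon\in(0,1)$ and $Z\sim\mathcal N\big(0,\frac{\varepsilon^2}{1-\varepsilon^2}I_n\big)$. For every $x\in\R^n$,
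\begin{equation}\label{eq:gauss}
    \E_Z\, e^{\innerp{Z,x}-\|Z\|^2/2}=(1-\varepsilon^2)^{n/2}\,e^{\varepsilon^2\|x\|^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
The left side equals
\[
    \left(\frac{1-\varepsilon^2}{2\pi\varepsilon^2}\right)^{n/2}\int_{\R^n} e^{\innerp{z,x}-\|z\|^2/(2\varepsilon^2)}\,dz
    =(1-\varepsilon^2)^{n/2}e^{\varepsilon^2\|x\|^2/2}\int_{\R^n}\frac{e^{-\|z-\varepsilon^2x\|^2/(2\varepsilon^2)}}{(2\pi\varepsilon^2)^{n/2}}\,dz,
\]
and the last integrand is a probability density.
\end{proof}

\begin{thm}\label{thm:vec}
If $X\in\R^n$ is sub-Gaussian with variance proxy $\sigma^2$ and $\varepsilon\in(0,1)$, then
\begin{equation}\label{eq:vec}
    \E\exp\left(\frac{\varepsilon^2\|X\|^2}{2\sigma^2}\right)\le(1-\varepsilon^2)^{-n/2}.
\end{equation}
\end{thm}

\begin{proof}
Take $Z$ independent of $X$, put $x=X$ in \eqref{eq:gauss}, and take the expectation over $X$. By Tonelli's theorem and \eqref{eq:subG}, the left side becomes at most one.
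\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
Markov's inequality and \eqref{eq:vec} give, for $r>0$,
\begin{equation}\label{eq:tailvec}
    \prob{\|X\|>r}\le(1-\varepsilon^2)^{-n/2}e^{-\varepsilon^2r^2/2}.
\end{equation}
The right side equals $\delta$ when $r$ is the bound in (a). For (b), take $t=\sqrt{2\log(1/\delta)}$, $r=\sqrt n+t$ and $\varepsilon^2=t/r$. The right side of \eqref{eq:tailvec} is then
\[
    \left(1+t/\sqrt n\right)^{n/2}e^{-tr/2}\le e^{t\sqrt n/2-tr/2}=e^{-t^2/2}=\delta. \qedhere
\]
\end{proof}

Up to a rescaling of $Z$, the proof of \eqref{eq:tailvec} is the isotropic case of the computation in \cite{HKZ}. We next show that the same integral also handles the operator norm.

\section{Extension to Sub-Gaussian Matrices}\label{sec:mat}

The direct analogue of \cite{HKZ} would average $e^{\lambda g^\top Ah}$ over independent standard Gaussian vectors $g$ and $h$. This fails, because the resulting bound $\E\, e^{\lambda^2\|g\|^2\|h\|^2/2}$ is infinite for every $\lambda\ne0$. We instead treat one side of the matrix at a time. Maximizing the exponent in \eqref{eq:gauss} over the length of $Z$, and averaging only over its direction, leads to the following deterministic inequality.

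\begin{lemma}\label{lem:mat}
For every $B\in\R^{m\times n}$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:lemmat}
    (1-\eta^2)^{n/2}\,e^{\eta^2\|B\|^2/2}\le \E_{v\sim\mS^{n-1}}\,e^{\|Bv\|^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
Choose a unit vector $u$ with $\|B^\top u\|=\|B\|$. Let $Z$ be as in Lemma \ref{lem:gauss} with $\eta$ in place of $\varepsilon$. Then $v=Z/\|Z\|$ is uniform on $\mS^{n-1}$, and
\[
    \innerp{Z,B^\top u}-\tfrac12\|Z\|^2\le\|Bv\|\,\|Z\|-\tfrac12\|Z\|^2\le\tfrac12\|Bv\|^2.
\]
Exponentiate, average over $Z$, and apply \eqref{eq:gauss} with $x=B^\top u$.
\end{proof}

\begin{thm}\label{thm:mat}
If $A\in\R^{m\times n}$ is sub-Gaussian with variance proxy $\sigma^2$ and $\varepsilon,\eta\in(0,1)$, then
\begin{equation}\label{eq:mat}
    \E\exp\left(\frac{\varepsilon^2\eta^2\|A\|^2}{2\sigma^2}\right)\le(1-\varepsilon^2)^{-m/2}(1-\eta^2)^{-n/2}.
\end{equation}
\end{thm}

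\begin{proof}
By \eqref{eq:subGmat}, for each fixed unit vector $v$, the vector $Av\in\R^m$ is sub-Gaussian with variance proxy $1$. Lemma \ref{lem:mat} with $B=\varepsilon A$, Tonelli's theorem and Theorem \ref{thm:vec} give
\[
    (1-\eta^2)^{n/2}\,\E_A\, e^{\varepsilon^2\eta^2\|A\|^2/2}\le\E_{v\sim\mS^{n-1}}\E_A\, e^{\varepsilon^2\|Av\|^2/2}\le(1-\varepsilon^2)^{-m/2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Markov's inequality and \eqref{eq:mat} with $\eta=\varepsilon$ give, for $r>0$,
\begin{equation}\label{eq:tailmat}
    \prob{\|A\|>r}\le(1-\varepsilon^2)^{-(m+n)/2}e^{-\varepsilon^4r^2/2}.
\end{equation}
The right side equals $\delta$ when $r$ is the bound in (c).
\end{proof}

Theorem \ref{thm:main} is now proved. Keeping the two parameters separate gives more: with probability at least $1-\delta$,
\[
    \|A\|^2\le\frac{\sigma^2}{\varepsilon^2\eta^2}\left(m\log\frac1{1-\varepsilon^2}+n\log\frac1{1-\eta^2}+2\log\frac1\delta\right).
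\]
When $\eta=\varepsilon$, as in (c), the coefficient of $\sigma^2m$ is at least $\varepsilon^{-2}+\frac12>\frac32$. Here it tends to $1$ as $\varepsilon\to0$ and $\eta\to1$. This improves (c) when $m$ is large compared with $n+\log(1/\delta)$.

Testing against a top singular vector, as in Lemma \ref{lem:mat}, is an idea taken from \cite[Lemma 3.1]{LPC}. Dartois and McKenna \cite[Theorem 2.1]{DM} also work one index at a time, to bound powers of a tensor norm by spherical moments. The step added here is the maximization over $\|Z\|$. It produces the factor $(1-\eta^2)^{n/2}$ without evaluating any integral over the sphere.

\section{The Spherical Average via the Cauchy--Schwarz Inequality}\label{sec:sphere}

The proof above bypasses the lower bound on the spherical average in \cite[Lemma 2.1]{LPC}. That bound is of interest in its own right, and it too needs no Bessel function estimates.

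\begin{lemma}\label{lem:sphere}
For every $n\ge1$, $x\in\R^n$ and $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:sphere}
    \E_{\ell\sim\mS^{n-1}}\,e^{\innerp{\ell,x}}\ge(1-\varepsilon^2)^{n/2}e^{\varepsilon\|x\|}.
\end{equation}
\end{lemma}

\begin{proof}
Let $a_k=\frac n2(\frac n2+1)\cdots(\frac n2+k-1)$, with $a_0=1$. A standard Gaussian vector in $\R^n$ factors as $g=\|g\|\ell$, where $\ell$ is uniform on the sphere and independent of $\|g\|$. Hence
\[
    \E\innerp{\ell,x}^{2k}=\frac{\E\innerp{g,x}^{2k}}{\E\|g\|^{2k}}=\frac{(2k)!\,\|x\|^{2k}/(2^kk!)}{2^ka_k},
\]
and the odd moments vanish. The exponential and binomial series, followed by the Cauchy--Schwarz inequality, now give
\[
    \frac{\E\, e^{\innerp{\ell,x}}}{(1-\varepsilon^2)^{n/2}}
    =\Bigg(\sum_{k\ge0}\frac{(\|x\|/2)^{2k}}{k!\,a_k}\Bigg)\Bigg(\sum_{k\ge0}\frac{a_k\,\varepsilon^{2k}}{k!}\Bigg)
    \ge\Bigg(\sum_{k\ge0}\frac{(\varepsilon\|x\|/2)^k}{k!}\Bigg)^2=e^{\varepsilon\|x\|}. \qedhere
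\]
\end{proof}

This use of the Cauchy--Schwarz inequality is the familiar one that bounds point evaluations in Hardy and Bergman spaces. We are not aware of an earlier application of it to \eqref{eq:sphere}.

The remaining steps of \cite{LPC} turn Lemma \ref{lem:sphere} into a second proof of Theorem \ref{thm:main}. For $\lambda>0$, taking $x=\lambda X$ and using \eqref{eq:subG} gives $\E\, e^{\varepsilon\lambda\|X\|}\le(1-\varepsilon^2)^{-n/2}e^{\lambda^2/2}$. Markov's inequality with $\lambda=\varepsilon r$ then gives \eqref{eq:tailvec}. For a fixed matrix $B$, choose a unit vector $u_0$ with $\|B^\top u_0\|=\|B\|$. Since $\|Bv\|\ge\innerp{v,B^\top u_0}$, two applications of the lemma give
\[
    \E_{v\sim\mS^{n-1}}\E_{u\sim\mS^{m-1}}\,e^{u^\top Bv}
    \ge(1-\varepsilon^2)^{m/2}\,\E_{v\sim\mS^{n-1}}\,e^{\innerp{v,\varepsilon B^\top u_0}}
    \ge(1-\varepsilon^2)^{(m+n)/2}e^{\varepsilon^2\|B\|}.
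\]
For $B=\lambda A$ the left side has mean at most $e^{\lambda^2/2}$, and Markov's inequality with $\lambda=\varepsilon^2r$ gives \eqref{eq:tailmat}.

\section{Conclusion}

All the concentration bounds of \cite{LPC} follow from the Gaussian integral \eqref{eq:gauss}. Its use for vectors is classical. A second use, after maximizing over the length of the Gaussian vector, reduces the matrix case to the vector case and yields an exponential moment bound for $\|A\|^2$. The spherical estimate of \cite{LPC} is therefore not needed for norm concentration, and where it is wanted, it follows from the Cauchy--Schwarz inequality applied to two power series.

\end{document}
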